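# Outside a rare event, constant-length butterfly products match Haar moments up to degree $d^{1-\varepsilon}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadrature-based and orthogonal random features are derived for a Haar orthogonal matrix, but they are computed with a short product of butterfly or randomized Hadamard matrices. Fix $\varepsilon$ and $A$, and let the dimension $d$ be a large power of two. We prove that a number of factors depending only on $\varepsilon$ and $A$ achieves the following. Conditionally on an event of probability at least $1-d^{-A}$, every polynomial $p$ of degree at most $d^{1-\varepsilon}$ in the matrix entries has its Haar mean, up to $d^{-A}$ times the Haar mean of $|p|$. The exponent $1$ is optimal, and for Hadamard products the conditioning is necessary. As a consequence, Gaussian kernel ridge regression with fast features has the same expected test error as with Haar features, up to $d^{-A}$. This holds for bounded data and labels, any sample size, polynomially many feature blocks and normalized ridge parameter between $d^{-1+\varepsilon}$ and $1$. The constant number of factors is large, and the three-factor products used in practice are not covered.

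## 1 Introduction

Random features [2] replace a kernel $k(\mathbf x,\mathbf y)=\mathbb E f_{\mathbf{xy}}(\mathbf w)$, $\mathbf w\sim\mathcal N(0,\mathbf I_d)$, by a finite sum. The sum becomes more accurate when its nodes form a rigid configuration that is rotated at random. Orthogonal random features (ORF) [5] rotate a basis. The quadrature-based features of Munkhoeva, Kapushev, Burnaev and Oseledets [1] rotate a regular simplex.

Both derivations assume a Haar rotation, which takes $\Theta(d^2)$ operations to apply. Implementations substitute a product of a few structured matrices, which takes $\mathcal O(d\log d)$. The authors of [1] report that their butterfly product performs just like the Haar matrix, and [5] reports the same for Hadamard products.

Such a product has only $\mathcal O(d)$ parameters, so its law is far from Haar measure. Existing analyses of structured features therefore treat one statistic at a time, such as the bias or the image of a single vector. A trained predictor, however, depends on the whole matrix. We show that all low-degree statistics can be treated at once, up to almost the largest possible degree. Our contributions, for large $d$ that are powers of two, are as follows.

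- Outside a rare event, constantly many butterfly or Hadamard factors reproduce all Haar moments of degree at most $d^{1-\varepsilon}$, with polynomially small relative error. The earlier results known to us either need a number of factors that grows with the degree, or stop near degree $\sqrt d$.
- No fixed number $t$ of factors reaches degree $8td$. For Hadamard products, the rare event must be excluded from degree $2t\sqrt d$ on.
- For the Gaussian kernel on bounded data, moments of the approximation error and the test error of ridge regression transfer from Haar features to fast features.
- The proof also applies to complex phases. There it gives the statistical statement behind a conjecture of Ji, Liu and Song [11] on pseudorandom unitaries, for up to $d^{1-\varepsilon}/2$ queries.

## 2 Quadrature Rules and Structured Rotations

Throughout, $d$ is a power of two and $\mathbf O$ is a Haar orthogonal matrix. Matrix norms are operator norms.

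### 2.1 Rotated rules

For the Gaussian kernel $k(\mathbf x,\mathbf y)=e^{-\|\mathbf x-\mathbf y\|^2/2}$, one block of features gives the estimate

$$
\sum_j a_j\cos\langle \mathbf Q\mathbf w_j,\mathbf x-\mathbf y\rangle,\qquad a_j\ge0,\quad \sum_j a_j=1,\quad \|\mathbf w_j\|\le2\sqrt d. \tag{1}
$$

ORF has $\mathbf w_j=\rho_j\mathbf e_j$ and equal weights. The degree $(3,3)$ spherical-radial rule [3], as used in [1], has nodes $\rho_j\mathbf v_j$ at scaled simplex vertices, with weights $d/((d+1)\rho_j^2)$. The remaining weight is placed at the origin, and the radii are resampled until it is nonnegative. In both methods a radius exceeds $2\sqrt d$ with probability $e^{-\Omega(d)}$. We regard the radii as fixed.

### 2.2 Generating fast orthogonal matrices

Butterfly matrices [4] are defined by $\mathbf B^{(1)}=1$ and

$$
\mathbf B^{(2m)}=\begin{bmatrix}c\,\mathbf B'&-s\,\mathbf B'\\ s\,\mathbf B''&c\,\mathbf B''\end{bmatrix},
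$$

where $\mathbf B'$ and $\mathbf B''$ are copies of $\mathbf B^{(m)}$, and $\mathbf B'$, $\mathbf B''$, $(c,s)$ are independent. We use the angles that make the first column uniform on the sphere. For $m=1$, the point $(c,s)$ is uniform on the circle. For $m>1$, $c$ and $s$ are the norms of the two halves of a uniform unit vector in $\mathbb R^{2m}$.

We study the *butterfly product* of [1] and the *Hadamard product* of [5, 6]:

$$
\mathbf Q=\mathbf B_1\mathbf P_1\cdots\mathbf B_t\mathbf P_t,\qquad\qquad \mathbf Q=\mathbf H\mathbf D_1\cdots\mathbf H\mathbf D_t .
$$

Here the $\mathbf B_i$ are butterflies, the $\mathbf P_i$ are uniform permutation matrices, and the $\mathbf D_i$ are uniform diagonal sign matrices, all independent. The matrix $\mathbf H$ is the normalized Walsh–Hadamard matrix. Either product takes $\mathcal O(td)$ words to store and $\mathcal O(td\log d)$ operations to apply.

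## 3 Error bounds

**Proposition 3.1.** *Let $0<\varepsilon\le1/2$ and $A\ge1$. There are $t_0\le(A+3)(1/\varepsilon)^{\mathcal O(1/\varepsilon)}$ and $d_0(\varepsilon,A)$ such that the following holds for $t\ge t_0$ and $d\ge d_0$. Either product $\mathbf Q$ can be realized on a probability space with an event $\mathcal G$, $\mathbb P(\mathcal G)\ge1-d^{-A}$, such that every polynomial $p$ of degree at most $d^{1-\varepsilon}$ in the $d^2$ entries satisfies*

$$
\big|\,\mathbb E[p(\mathbf Q)\mid\mathcal G]-\mathbb E\,p(\mathbf O)\,\big|\le d^{-A}\,\mathbb E|p(\mathbf O)|. \tag{2}
$$

*For the Hadamard product and degree at most $d^{1/18}$, no conditioning is needed, and $t\ge24(A+3)+1$ suffices.*

The proof is in Appendices A and B. The event $\mathcal G$ does not depend on $p$, and the size of the coefficients of $p$ plays no role. The bound also holds for $\mathbf Q^\top$.

For $p\ge0$ the error in (2) is multiplicative, so tail bounds that are proved by moments carry over. For example, let $\boldsymbol\Phi$ be $\sqrt{d/m}$ times the first $m\le d^{1-\varepsilon}$ rows of $\mathbf Q$, and let $\mathbf x$ be a unit vector. Under Haar measure, the $L^{2q}$ norm of $\|\boldsymbol\Phi\mathbf x\|^2-1$ is $\mathcal O(\sqrt{q/m})$ for $q\le m$. Taking $q$ to be a small multiple of $\eta^2m$ in (2) gives

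$$
\mathbb P\big(\,\big|\|\boldsymbol\Phi\mathbf x\|^2-1\big|>\eta\ \big|\ \mathcal G\big)\le Ce^{-c\eta^2m},\qquad 0<\eta<1 .
$$

This is the optimal Johnson–Lindenstrauss tail, obtained from the plain product.

The next statement shows how far Proposition 3.1 could be improved.

**Proposition 3.2.** *Fix $t$ and let $d$ be large.*

*(a) For either product, some polynomial $p\ge0$ of degree at most $8td$ vanishes at every value of $\mathbf Q$, although $\mathbb E\,p(\mathbf O)>0$.*

*(b) For the Hadamard product with $d$ a power of four, some polynomial $p\ge0$ of degree $2t\sqrt d$ satisfies $\mathbb E\,p(\mathbf Q)/\mathbb E\,p(\mathbf O)\to\infty$ as $d\to\infty$.*

There is also a complex version.

**Proposition 3.3.** *In the Hadamard product, replace the signs by independent uniform $d$-th roots of unity. Then Proposition 3.1 holds with a Haar unitary $\mathbf O$, for polynomials in the entries and their conjugates.*

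Consider a quantum algorithm that makes $q$ queries to a unitary or its inverse. Its acceptance probability is such a polynomial, of degree at most $2q$ and with values in $[0,1]$. With $q\le d^{1-\varepsilon}/2$ queries, it therefore distinguishes $\mathbf Q$ from $\mathbf O$ with advantage at most $2d^{-A}$. Drawing the phases from a quantum-secure pseudorandom function then yields a pseudorandom unitary with constantly many rounds, as conjectured in [11]. Propositions 3.2 and 3.3 are proved in Appendix C.

## 4 Kernel approximation and regression

Let $\hat k_{\mathbf Q}$ be the average of $M\le d^A$ blocks of the form (1), with independent products $\mathbf Q_1,\dots,\mathbf Q_M$. Let $\hat k_{\mathbf O}$ be the same average with independent Haar matrices. All data points lie in a ball of fixed radius $R$. In this section $0<\varepsilon<1/2$, $A\ge1$, $t\ge t_1(\varepsilon,A)$ and $d\ge d_1(\varepsilon,A,R)$. The proofs are in Appendix D.

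### 4.1 Kernel approximation

**Proposition 4.1.** *There is an event $\mathcal G$ of probability at least $1-d^{-A}$, not depending on the data, with the following property. Let $\Psi$ be a polynomial of degree at most $d^{1/2-\varepsilon}$ in finitely many kernel values, and let $\|\Psi\|_1$ be the sum of the absolute values of its coefficients. Then*

$$
\big|\mathbb E[\Psi(\hat k_{\mathbf Q})\mid\mathcal G]-\mathbb E\Psi(\hat k_{\mathbf O})\big|\le d^{-A}\,\mathbb E|\Psi(\hat k_{\mathbf O})|+e^{-d^{1-\varepsilon}}\|\Psi\|_1 .
$$

This covers the bias, the variance and the squared Frobenius error of the kernel matrix. It also covers the spectral error. For $N$ points put $\boldsymbol\Delta=(\hat{\mathbf K}-\mathbf K)/N$, and take $\Psi=\operatorname{tr}\boldsymbol\Delta^q$ with an even $q\le d^{1/2-\varepsilon}$. Since $\|\Psi\|_1\le2^q$,

$$
\mathbb E\big[\|\boldsymbol\Delta_{\mathbf Q}\|^q\mid\mathcal G\big]^{1/q}\le(2N)^{1/q}\,\big(\mathbb E\|\boldsymbol\Delta_{\mathbf O}\|^q\big)^{1/q}+2e^{-\sqrt d}.
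$$

The factor in front is $1+o(1)$ when $\log 2N=o(q)$.

### 4.2 Regression with fast features

For a training set $\{(\mathbf x_i,y_i)\}_{i=1}^N$ with label vector $\mathbf y$, ridge regression predicts $\hat h(\mathbf x)=\hat{\mathbf k}_{\mathbf x}^\top(\hat{\mathbf K}+N\lambda\mathbf I)^{-1}\mathbf y$.

**Proposition 4.2.** *Let $d^{-1+\varepsilon}\le\lambda\le1$. For every $N$, every training set with $|y_i|\le1$ and every test pair $(\mathbf x,y)$ with $|y|\le1$,*

$$
\big|\mathbb E(\hat h_{\mathbf Q}(\mathbf x)-y)^2-\mathbb E(\hat h_{\mathbf O}(\mathbf x)-y)^2\big|\le d^{-A}.
$$

No conditioning is involved here, and the bound may be averaged over any distribution of the data.

## 5 Related work

**Structured features.** Yu et al. [5] bound the bias of three Hadamard rounds by $\mathcal O(d^{-1/2})$ at bounded distances. Choromanski, Rowland and Weller [6] compute the mean squared error of Hadamard products for the linear kernel. Belhadji, Zhu and Marzouk [20] analyze spherical-radial features with Haar rotations. Mahabadi, Silwal and Wagner [18] obtain near-linear-time features from a simplified Fastfood map. Zilca and Mendelson [16] compare the image of one vector under two Hadamard rounds with the uniform law, and Sepehri [19] studies Wasserstein mixing of another fast rotation sampler.

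**Dimension reduction.** Repeated Hadamard rounds appear in [7, 8], for target dimensions up to about $\sqrt d$. Chiclana [17] treats randomly permuted orthogonal products. Larger target dimensions are reached by other fast constructions, such as [9]. These results concern the preservation of norms.

**Unitary designs.** The closest results come from quantum information. Nakata, Hirche, Koashi and Winter [10] show that alternating random diagonal unitaries in two complementary bases approximates Haar moments, with a number of rounds proportional to the degree. A product of a random permutation, random signs and a random Clifford unitary fools quantum algorithms that make $o(\sqrt d)$ forward queries, with additive error [12, 13].

**Techniques.** As in [10], we bound the angle between two invariant subspaces of a tensor power. We sum over representations in the manner of Diaconis and Shahshahani [15], and we control submatrices by a lemma of Rudelson and Vershynin [14]. The example in Proposition 3.2(b) is the Dirac comb of Donoho and Stark [23]. The new step is a contraction by $d^{-\Omega(n)}$ on traceless tensors of order $n$, together with a colouring argument that extends it to $n=d^{1-\varepsilon}$.

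## 6 Conclusion

Outside a rare event, a constant number of butterfly or Hadamard factors can replace a Haar rotation in any moment computation of degree at most $d^{1-\varepsilon}$. For the Gaussian kernel on bounded data, this explains why fast and dense features perform alike, once the number of factors is a sufficiently large constant. We do not know the least such constant. We also do not treat the arc-cosine kernels of [1], whose non-smooth features are poorly approximated by polynomials.

## References

[1] M. Munkhoeva, Y. Kapushev, E. Burnaev, I. Oseledets. Quadrature-based features for kernel approximation. NeurIPS, 2018.

[2] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NIPS, 2007.

[3] A. Genz, J. Monahan. Stochastic integration rules for infinite regions. SIAM J. Sci. Comput., 1998.

[4] A. Genz. Methods for generating random orthogonal matrices. Monte Carlo and Quasi-Monte Carlo Methods, 1998.

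[5] F. Yu, A. Suresh, K. Choromanski, D. Holtmann-Rice, S. Kumar. Orthogonal random features. NIPS, 2016.

[6] K. Choromanski, M. Rowland, A. Weller. The unreasonable effectiveness of structured random orthogonal embeddings. NIPS, 2017.

[7] N. Ailon, E. Liberty. Fast dimension reduction using Rademacher series on dual BCH codes. Discrete Comput. Geom., 2009.

[8] N. Ailon, H. Rauhut. Fast and RIP-optimal transforms. Discrete Comput. Geom., 2014.

[9] V. Jain, N. Pillai, A. Sah, M. Sawhney, A. Smith. Fast and memory-optimal dimension reduction using Kac's walk. Ann. Appl. Probab., 2022.

[10] Y. Nakata, C. Hirche, M. Koashi, A. Winter. Efficient quantum pseudorandomness with nearly time-independent Hamiltonian dynamics. Phys. Rev. X, 2017.

[11] Z. Ji, Y.-K. Liu, F. Song. Pseudorandom quantum states. CRYPTO, 2018.

[12] T. Metger, A. Poremba, M. Sinha, H. Yuen. Simple constructions of linear-depth t-designs and pseudorandom unitaries. FOCS, 2024.

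[13] F. Ma, H.-Y. Huang. How to construct random unitaries. STOC, 2025.

[14] M. Rudelson, R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. Comm. Pure Appl. Math., 2008.

[15] P. Diaconis, M. Shahshahani. Generating a random permutation with random transpositions. Z. Wahrsch. Verw. Gebiete, 1981.

[16] T. Zilca, G. Mendelson. Approximating uniform random rotations by two-stage structured Hadamard rotations in high dimensions. arXiv:2604.23418.

[17] R. Chiclana. Randomly permuted orthogonal products and fast dimension reduction. arXiv:2608.18557.

[18] S. Mahabadi, S. Silwal, T. Wagner. Random Fourier features in near-linear time. arXiv:2610.14751.

[19] A. Sepehri. Wasserstein mixing of a systematic-scan random rotation sampler. arXiv:2609.13424.

[20] A. Belhadji, Q. J. Zhu, Y. Marzouk. On the design of scalable, high-precision spherical-radial Fourier features. arXiv:2408.13231.

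[21] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

[22] V. de la Peña, E. Giné. Decoupling: From Dependence to Independence. Springer, 1999.

[23] D. Donoho, P. Stark. Uncertainty principles and signal recovery. SIAM J. Appl. Math., 1989.

# Appendix

## A Proof of Proposition 3.1

The core of the proof is deterministic. It concerns an orthogonal matrix $\mathbf U$ with two properties, where $L\ge1$ and $\rho\le1$.

- **(U1)** For every $s\le d$, each $s\times s$ submatrix of $\mathbf U$ has norm at most $L\sqrt{s/d}$.
- **(U2)** $\max|U_{ij}|\le\rho$ and $\|\mathbf U\circ\mathbf U-\mathbf J/d\|\le\rho$. Here $\circ$ is the entrywise product and $\mathbf J$ is the all-ones matrix.

### A.1 Traceless tensors

Let $V=\mathbb R^d$, and let $I$ be a set of $n$ *positions*. A tensor in $V^{\otimes I}$ is a function of tuples $x\in[d]^I$. Put $\omega=d^{-1/2}\sum_i\mathbf e_i\otimes\mathbf e_i$. A tensor is *traceless* if its contraction with $\omega$ on any two positions vanishes. Traceless tensors form a subspace $T_I$, also written $T_n$, which is invariant under the orthogonal group.

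A value $v\in[d]$ is *odd* in $x$ if it occurs an odd number of times. Let $b(x)$ be the number of odd values, and let $P_b$ be the coordinate projection onto $\{x:b(x)=b\}$.

A sign matrix $\mathbf D$ multiplies the coordinate $x$ by the product of $D_{vv}$ over the odd values $v$ of $x$. Hence $P_0=\mathbb E\,\mathbf D^{\otimes I}$, and each $P_b$ is a linear combination of the operators $\mathbf D^{\otimes I}$. In particular, $P_b$ preserves $T_I$.

Define

$$
\Pi_I=(\mathbf U^{\otimes I})^\top P_0\,\mathbf U^{\otimes I},\qquad \theta(n,b)=\big\|\,\Pi_IP_b|_{T_I}\big\|^2 .
$$

The operator $\Pi_I$ is an orthogonal projection that preserves $T_I$. It vanishes for odd $n$, so we assume that $n=2m$. We will prove that $\theta(n,b)\le d^{\,b-\gamma n}$ for $n\le d^{1-\varepsilon}$, with $\gamma=\gamma(\varepsilon)>0$. Only the case $b=0$ is used in the end, but the induction needs all $b$.

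### A.2 Tensors of small order

**Lemma A.1.** *Under (U2), $\theta(n,b)\le n^{3n/2}\rho^{(n-2b)/3}$.*

*Proof.* We may assume that $b\le m$, since $\theta\le1$. Let $G$ project $V^{\otimes2}$ onto the span of the $\mathbf e_i\otimes\mathbf e_i$. For a matching $\sigma$ of positions, let $G_\sigma$ apply $G$ to each of its pairs. Then $P_0\preceq\sum_\sigma G_\sigma$, where the sum is over the at most $n^{n/2}$ perfect matchings.

Put $\Gamma=(G-\omega\omega^\top)\mathbf U^{\otimes2}$. It has norm at most one, because $G-\omega\omega^\top$ is a projection. Let $f\in T_I$ satisfy $P_bf=f$. Since $\mathbf U^{\otimes I}f$ is traceless,

$$
G_\sigma\mathbf U^{\otimes I}f=\Gamma_\sigma f,\qquad \Gamma_\sigma=\bigotimes_{e\in\sigma}\Gamma_e .
$$

For each $x$ in the support of $f$, choose a matching $\pi(x)$ of equal entries that leaves exactly $b$ positions unmatched. This splits $f$ into at most $n^n$ orthogonal pieces $f_\pi$ with $G_\pi f_\pi=f_\pi$. By the Cauchy–Schwarz inequality, it suffices to show that

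$$
\|\Gamma_\sigma G_\pi\|\le\rho^{(m-b)/3}. \tag{3}
$$

At least $m-b$ pairs of $\sigma$ have both positions matched by $\pi$. Join two of these pairs if some pair of $\pi$ meets both. The resulting graph has maximum degree at most two, so it has an independent set $\mathcal M$ of size at least $(m-b)/3$.

For $e\in\mathcal M$, let $\hat e$ consist of the two positions of $e$ and their $\pi$-partners. The sets $\hat e$ are disjoint. All other factors of $\Gamma_\sigma$ and $G_\pi$ have norm at most one, so

$$
\|\Gamma_\sigma G_\pi\|\le\prod_{e\in\mathcal M}\|\Gamma_e\,G_{\pi|\hat e}\|.
$$

If $\hat e=e$, the factor acts on the coefficients of $\sum_ic_i\,\mathbf e_i\otimes\mathbf e_i$ as the matrix $\mathbf U\circ\mathbf U-\mathbf J/d$. Its norm is at most $\rho$.

Otherwise $|\hat e|=4$. An input then has the form $\sum_{i,j}c_{ij}(\mathbf e_i\otimes\mathbf e_j)\otimes(\mathbf e_i\otimes\mathbf e_j)$, and $\Gamma$ acts on the first bracket only. The second brackets are orthonormal, so the squared norm of the output is at most

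$$
\sum_{i,j}c_{ij}^2\sum_lU_{li}^2U_{lj}^2\le\rho^2\sum_{i,j}c_{ij}^2 .
$$

Every factor is therefore at most $\rho$, which proves (3). ∎

### A.3 Tensors with few distinct values

**Lemma A.2.** *Assume (U1), let $1\le n\le d$ and put $\tau=n/d$. Let $S$ be a set of $s\le n$ positions, and let $Z\subseteq[d]$ have at most $n-s$ elements. Suppose that $h\in V^{\otimes S}$ is supported on tuples with at most $r$ distinct values outside $Z$. Then*

$$
\|\Pi_Sh\|^2\le(eL)^{2n}\,\tau^{s/2-r}\,\|h\|^2 .
$$

*Proof.* The number of subsets of $[d]$ of size at most $r$ is at most $\tau^{-r}(1+\tau)^d\le e^n\tau^{-r}$. Split $h=\sum_Yh_Y$ according to the set $Y$ of values outside $Z$. The pieces are orthogonal, and $|Y\cup Z|\le n$.

A tuple with no odd value has at most $s/2$ distinct values. Hence $P_0\preceq\sum_{|X|\le s/2}R_X^{\otimes S}$, where $R_X$ is the coordinate projection of $V$ onto $X$. Applying (U1) to the submatrix with rows $X$ and columns $Y\cup Z$ gives

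$$
\|R_X^{\otimes S}\mathbf U^{\otimes S}h_Y\|\le(L\sqrt\tau)^s\|h_Y\|.
$$

Use Cauchy–Schwarz in $Y$ and sum over $X$. This gives $\|\Pi_Sh\|^2\le e^n\tau^{-s/2}\cdot e^n\tau^{-r}\cdot(L^2\tau)^s\|h\|^2$. ∎

### A.4 Raising the order by colouring

We now divide the positions into $K$ colour classes. If the classes contain few odd values in total, the problem factors into $K$ smaller ones. If they contain many, then some union of classes shares many values with its complement. Fixing the entries of the complement pins these values down, and Lemma A.2 applies.

**Lemma A.3.** *Assume (U1), and let $K=\lfloor d^{\varepsilon/40}\rfloor\ge2$, $\nu\ge2K$ and $c>0$. Suppose that $\theta(n,b)\le d^{\,b-cn}$ for all $n\le\nu$ and all $b$. Then, with an absolute constant $C_0$,*

$$
\theta(n,b)^2\le(C_0L^4)^n\,d^{\,2b-\varepsilon cn/64}
$$

*for all $b$ and all $n$ with $\nu<n\le\min(\nu K/2,\ d^{1-\varepsilon})$.*

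*Proof.* Write $\alpha\lesssim\beta$ if $\alpha\le C^n\beta$ for an absolute constant $C$. With $n=2m$ and $\tau=n/d$, we have

$$
K\le m,\qquad d^{-1}\le\tau\le d^{-\varepsilon},\qquad K\le\tau^{-1/8}.
$$

*Step 1: an extremal tensor.* Assume that $\theta=\theta(n,b)>0$. It is the top eigenvalue of $\Pi_IP_b\Pi_I$ on $T_I$. Let $g=\Pi_Ig$ be a corresponding unit eigenvector, and put $f=P_bg$. Then $f$ is traceless and $\|\Pi_If\|=\theta$.

For a tuple $x$ in which the value $v$ occurs $n_v$ times, define the *excess* $w(x)=\sum_v(n_v-2)_+$. If $b(x)=b$, at most $b$ values occur exactly once. Hence $x$ has at most $(n+b-w(x))/2$ distinct values.

Apply the adjoint form of Lemma A.2 to $g=\Pi_Ig$, with $S=I$ and $Z=\emptyset$. It shows that the part of $f$ with excess $w$ has squared norm at most $(eL)^{2n}\tau^{(w-b)/2}$. Summing over $0\le w\le n$ gives

$$
\sum_xf(x)^2\,\tau^{-w(x)/2}\lesssim L^{2n}d^{\,b/2}. \tag{4}
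$$

*Step 2: colourings.* Write $m=m_1+\dots+m_K$ with parts as equal as possible, so that $1\le m_l\le2m/K$. A *colouring* $\chi$ is an ordered partition $I=I_1\sqcup\dots\sqcup I_K$ with $|I_l|=2m_l$. Note that $|I_l|\le2n/K\le\nu$.

A tuple with no odd value has a perfect matching of equal entries. Colouring the pairs of this matching gives $m!/\prod_lm_l!\ge(K/2e)^m$ colourings in which no class has an odd value. This is an inequality between diagonal operators. Conjugating it by $\mathbf U^{\otimes I}$ gives

$$
\Pi_I\preceq(2e/K)^m\sum_\chi\Pi_\chi,\qquad \Pi_\chi=\bigotimes_l\Pi_{I_l}.
$$

For each $\chi$, split $f$ according to the vector $\mathbf b=(b_1,\dots,b_K)$, where $b_l=b(x|_{I_l})$. There are at most $\prod_l(2m_l+1)\le2^n$ pieces $f_{\chi,\mathbf b}$. Therefore

$$
\theta^2\lesssim K^{-m}\sum_{\chi,\mathbf b}\|\Pi_\chi f_{\chi,\mathbf b}\|^2. \tag{5}
$$

Fix one piece $h=f_{\chi,\mathbf b}$ and put $j=\sum_lb_l$. We bound $\|\Pi_\chi h\|$ in two ways.

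*Step 3: the bound for small $j$.* The tensor $f$ lies in $\bigotimes_lT_{I_l}$. So does $h=(\bigotimes_lP_{b_l})f$, because each $P_{b_l}$ preserves $T_{I_l}$. Operator norms multiply under tensor products, so the hypothesis gives

$$
\|\Pi_\chi h\|^2\le\prod_l\theta(2m_l,b_l)\,\|h\|^2\le d^{\,j-cn}\|h\|^2. \tag{6}
$$

*Step 4: the bound for large $j$.* For $x$ in the support of $h$, let $j'$ be the number of values that are odd in at least one class. Such a value contributes at most $n_v\le2+(n_v-2)_+$ to $j$. Hence $j\le2j'+w(x)$.

Each of these $j'$ values is odd in a uniformly random union of classes with probability $1/2$. So we can choose a union of classes $S(x)$ on which $x$ has $a(x)\ge(j-w(x))/4$ odd values.

Split $h$ according to $(S(x),a(x))$. This gives at most $2^K(n+1)\lesssim1$ pieces. Consider the piece indexed by $(S,a)$, and put $s=|S|$. A tuple with no odd value in any class has none in $S$, so $\Pi_\chi\preceq\Pi_S\otimes\mathrm{Id}$. The operator on the right acts separately on the slices obtained by fixing the entries $x'$ outside $S$.

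Fix $x'$ and let $Z$ be its set of odd values, so that $|Z|\le n-s$. A value of $x|_S$ outside $Z$ is of one of two kinds.

- It is odd in $x|_S$. Then it is odd in $x$, and there are at most $b$ such values.
- It is not odd in $x|_S$. Then it occurs there at least twice, and there are at most $(s-a)/2$ such values.

Lemma A.2 thus applies to every slice with $r=b+(s-a)/2$, and it gives the factor $(eL)^{2n}\tau^{a/2-b}$. Summing over slices and pieces,

$$
\|\Pi_\chi h\|^2\lesssim L^{2n}d^{\,b}\sum_xh(x)^2\,\tau^{(j-w(x))/8}. \tag{7}
$$

*Step 5: summation.* If $j\le cn/4$, then $d^{\,j-cn}K^{j/2}\le d^{-cn/2}$, and we use (6). If $j>cn/4$, then $\tau^{j/8}K^{j/2}\le\tau^{j/16}\le d^{-\varepsilon cn/64}$, and we use (7). In both cases

$$
\|\Pi_\chi h\|^2\lesssim L^{2n}d^{\,b-\varepsilon cn/64}\sum_xh(x)^2\,K^{-j/2}\,\tau^{-w(x)/8}. \tag{8}
$$

Now fix $x$ with $b(x)=b$, and write $j(\chi,x)=\sum_lb(x|_{I_l})$. We bound the sum of $K^{-j(\chi,x)/2}$ by extending it to all maps $\chi:I\to[K]$. The extended sum factors over the values of $x$.

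A value that occurs exactly twice contributes $K+K(K-1)K^{-1}\le2K$. The remaining values occupy at most $b+3w(x)$ positions, and each of these positions contributes a factor of at most $K$. Hence

$$
\sum_\chi K^{-j(\chi,x)/2}\le2^mK^{m+(b+3w(x))/2}\le2^mK^m\,d^{\,b/16}\,\tau^{-3w(x)/16}. \tag{9}
$$

Combining (5), (8) and (9), and then using (4),

$$
\theta^2\lesssim L^{2n}d^{\,17b/16-\varepsilon cn/64}\sum_xf(x)^2\tau^{-5w(x)/16}\lesssim L^{4n}d^{\,2b-\varepsilon cn/64}.\qquad∎
$$

Put

$$
\gamma=\tfrac1{24}(\varepsilon/256)^{\lceil50/\varepsilon\rceil}.
$$

Call $\mathbf U$ *good* if it satisfies (U1) with $L=d^{\gamma/4}$ and (U2) with $\rho=d^{-1/4}$.

**Lemma A.4.** *If $d$ is large in terms of $\varepsilon$ and $\mathbf U$ is good, then $P_0\mathbf U^{\otimes n}P_0$ has norm at most $d^{-\gamma n/2}$ on $T_n$, for $1\le n\le d^{1-\varepsilon}$.*

*Proof.* Lemma A.1 gives $\theta(n,b)\le d^{\,b-n/24}$ for $n\le d^{1/36}$. For large $d$ we have $d^{1/36}\ge2K$, $K/2\ge d^{\varepsilon/50}$ and $C_0L^4\le d^{2\gamma}$.

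Suppose that $\theta(n,b)\le d^{\,b-cn}$ for $n\le\nu$, and that $c'=\varepsilon c/256\ge\gamma$. In the range of Lemma A.3 we obtain

$$
\theta(n,b)^2\le d^{\,2\gamma n+2b-4c'n}\le d^{\,2b-2c'n}.
$$

So the bound holds with $c'$ in place of $c$ for all $n\le\min(\nu d^{\varepsilon/50},d^{1-\varepsilon})$. After at most $\lceil50/\varepsilon\rceil$ steps it holds with $\gamma$ for all $n\le d^{1-\varepsilon}$. Now take $b=0$. ∎

### A.5 Summing over representations

By Lemma B.1 below, either product can be realized as $\mathbf Q=\mathbf F_1\mathbf D_1\mathbf F_2\mathbf D_2\cdots$, with at least $t-1$ sign matrices and all factors independent. Here $\mathbf F_i=\mathbf H$ or $\mathbf F_i=\mathbf B_i\mathbf P_i$.

Let $r=\lceil2(A+3)/\gamma\rceil$ and $t_0=2r+2$. Put $\mathbf U_i=\mathbf F_{2i}\mathbf D_{2i}\mathbf F_{2i+1}$. Then

$$
\mathbf Q=\mathbf F_1\cdot\mathbf D_1\mathbf U_1\mathbf D_3\mathbf U_2\cdots\mathbf U_r\mathbf D_{2r+1}\cdot\mathbf Q',
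$$

where $\mathbf Q'$ collects the remaining factors. Let $\mathcal G$ be the event that $\mathbf U_1,\dots,\mathbf U_r$ are all good. By Lemma B.2, $\mathbb P(\mathcal G)\ge1-d^{-A}$ for large $d$.

The matrices $\mathbf D_1,\mathbf D_3,\dots,\mathbf D_{2r+1}$ are independent of all other factors, and hence of $\mathcal G$. Averaging over them first and applying Lemma A.4,

$$
\big\|\,\mathbb E[\mathbf Q^{\otimes n}\mid\mathcal G]\,\big|_{T_n}\big\|\le d^{-\gamma rn/2}\le d^{-(A+3)n},\qquad1\le n\le d^{1-\varepsilon}. \tag{10}
$$

A polynomial $p$ is a combination of matrix coefficients of the representations $V^{\otimes n}$ with $n\le\deg p$. The orthogonal complement of $T_n$ in $V^{\otimes n}$ is spanned by copies of $V^{\otimes(n-2)}$, obtained by inserting $\omega$. So, after complexification, every nontrivial irreducible representation $\xi$ that occurs in $p$ occurs in some $T_n$ with $1\le n\le\deg p$.

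By the Peter–Weyl theorem,

$$
p(\mathbf Q)=\sum_\xi d_\xi\operatorname{tr}\big(\hat p(\xi)\,\xi(\mathbf Q)\big),\qquad \hat p(\xi)=\mathbb E\,p(\mathbf O)\xi(\mathbf O)^*,
$$

where $d_\xi=\dim\xi$ and $\|\hat p(\xi)\|\le\mathbb E|p(\mathbf O)|$. The trivial representation contributes $\mathbb E\,p(\mathbf O)$. The distinct $\xi$ that occur in $T_n$ satisfy $\sum d_\xi^2\le(\sum d_\xi)^2\le d^{2n}$. By (10), the left side of (2) is therefore at most

$$
\mathbb E|p(\mathbf O)|\sum_{n\ge1}d^{2n}d^{-(A+3)n}\le d^{-A}\,\mathbb E|p(\mathbf O)| .
$$

For the last assertion of Proposition 3.1, note that $\mathbf H$ satisfies (U2) with $\rho=d^{-1/2}$. For $n\le d^{1/18}$, Lemma A.1 bounds the norm of $P_0\mathbf H^{\otimes n}P_0$ on $T_n$ by $d^{-n/24}$. The operator $\mathbb E\,\mathbf Q^{\otimes n}$ contains $t-1$ such factors. So (10) holds without conditioning in this range when $t-1\ge24(A+3)$, and the same summation applies. ∎

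## B Butterfly matrices

### B.1 Hidden random signs

**Lemma B.1.** *The butterfly product has the same law as $\mathbf B_1\mathbf P_1\mathbf D_1\,\mathbf B_2\mathbf P_2\mathbf D_2\cdots\mathbf D_{t-1}\,\mathbf B_t\mathbf P_t$, with independent uniform sign matrices $\mathbf D_i$.*

*Proof.* By the recursion, $\mathbf B=\mathbf T\mathbf C$, where $\mathbf T$ is block diagonal with independent uniform $2\times2$ rotations and is independent of $\mathbf C$. A $2\times2$ diagonal sign matrix is either a rotation or a coordinate swap times a rotation. So any fixed sign matrix can be written as $\mathbf D=\mathbf S\mathbf R$, with $\mathbf S$ a permutation and $\mathbf R$ a block diagonal rotation.

Then $\mathbf P\mathbf D\mathbf B=(\mathbf P\mathbf S)(\mathbf R\mathbf T)\mathbf C$ has the law of $\mathbf P\mathbf B$. Apply this to each of the independent pairs $(\mathbf P_i,\mathbf B_{i+1})$. ∎

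### B.2 Two factors give a good matrix

We use the following case of the Rudelson–Vershynin lemma [14]. Let $\mathbf z_1,\dots,\mathbf z_d\in\mathbb C^{2d}$ have entries bounded by $\kappa$, let $\epsilon_i$ be independent uniform signs, and let $\mathbf z_{i,X}$ denote the restriction of $\mathbf z_i$ to the coordinates in $X$. Then, for $2\le u\le2d$,

$$
\mathbb E\max_{|X|\le u}\Big\|\sum_i\epsilon_i\mathbf z_{i,X}\mathbf z_{i,X}^*\Big\|\le C\kappa\sqrt u\,\log^2(2d)\,\max_{|X|\le u}\Big\|\sum_i\mathbf z_{i,X}\mathbf z_{i,X}^*\Big\|^{1/2}. \tag{11}
$$

Call an event *negligible* if its probability is $\mathcal O(d^{-a})$ for every fixed $a$.

**Lemma B.2.** *Let $\mathbf F=\mathbf F'=\mathbf H$, or let $\mathbf F=\mathbf B\mathbf P$ and $\mathbf F'=\mathbf B'\mathbf P'$ be independent. Let $\mathbf D=\operatorname{diag}(\epsilon_i)$ be an independent uniform sign matrix. For fixed $\varepsilon$, the matrix $\mathbf U=\mathbf F\mathbf D\mathbf F'$ is good outside a negligible event.*

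*Proof.* Up to sign, an entry of a butterfly is a product of one cosine or sine from each level, with independent angles. At every level, $|c|$ and $|s|$ have the same law. So each $|B_{ij}|$ has the law of $|B_{11}|$, which is the absolute value of a coordinate of a uniform unit vector. Outside a negligible event, all entries of $\mathbf F$ and $\mathbf F'$ are therefore bounded by $\kappa=\log d/\sqrt d$. We fix butterflies for which this holds.

Write $\mathbf U=\sum_i\epsilon_i\mathbf W_i$, where $\mathbf W_i$ is the product of column $i$ of $\mathbf F$ and row $i$ of $\mathbf F'$.

*Submatrices.* Let $\mathbf z_i$ be the concatenation of that column and that row. Then $\|\sum_i\mathbf z_i\mathbf z_i^\top\|\le2$, and $\mathbf U$ is an off-diagonal block of $\sum_i\epsilon_i\mathbf z_i\mathbf z_i^\top$. By (11) with $u=2s$, the largest norm of an $s\times s$ submatrix of $\mathbf U$ has mean $\mathcal O(\log^3d\,\sqrt{s/d})$.

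This quantity is a norm of a Rademacher sum. By Kahane's inequality [22], its $L^q$ norm obeys the same bound for every fixed $q$. Markov's inequality and a union bound over $s$ give (U1) with $L=d^{\gamma/4}$, outside a negligible event. The case $s=1$ gives $\max|U_{ij}|\le d^{-1/4}$.

*Squared entries.* We have

$$
\mathbf U\circ\mathbf U=(\mathbf F\circ\mathbf F)(\mathbf F'\circ\mathbf F')+\sum_{i\ne j}\epsilon_i\epsilon_j\,\mathbf W_i\circ\mathbf W_j. \tag{12}
$$

In the Hadamard case, the first term equals $\mathbf J/d$. In the butterfly case, each of its entries is a function of $\mathbf P$ with mean $1/d$, and a transposition changes it by at most $2\kappa^4$. By Azuma's inequality for a random permutation, the entry deviates from $1/d$ by more than $d^{-1.4}$ with probability at most $2\exp(-cd^{0.2}/\log^8d)$. Outside a negligible event, the first term is thus within $d^{-0.4}$ of $\mathbf J/d$ in norm.

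By decoupling [22], the $L^q$ norm of the second term in (12) is at most a constant times that of

$$
\sum_i\epsilon_i\mathbf M_i,\qquad \mathbf M_i=\mathbf W_i\circ(\mathbf U'-\epsilon_i'\mathbf W_i),\qquad \mathbf U'=\sum_j\epsilon_j'\mathbf W_j,
$$

where the $\epsilon'_j$ are fresh signs. Entrywise multiplication by $\mathbf W_i$ amounts to multiplication on both sides by diagonal matrices of norm at most $\kappa$. Since $\mathbf U'$ is orthogonal, $\|\mathbf M_i\|\le2\kappa^2$.

The tail bound for matrix Rademacher series [21] gives

$$
\mathbb P\Big(\Big\|\sum_i\epsilon_i\mathbf M_i\Big\|>u\Big)\le2d\exp\Big(-\frac{u^2}{8d\kappa^4}\Big).
$$

So the second term has $L^q$ norm $\mathcal O(\log^3d/\sqrt d)$ for every fixed $q$. By Markov's inequality, its norm is at most $d^{-1/3}$ outside a negligible event. This proves (U2). ∎

## C Remarks on the bounds

### C.1 Proof of Proposition 3.2

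(a) Let $q=4td$, and consider polynomials of degree at most $q$ in the upper left $(d/2)\times(d/2)$ block. Every matrix of norm at most one is such a block of an orthogonal matrix. So no nonzero polynomial of this kind vanishes on the whole orthogonal group. These polynomials form a space of dimension

$$
\binom{d^2/4+q}{q}\ge\Big(\frac d{16t}\Big)^{4td}.
$$

Vanishing at all Hadamard products imposes at most $2^{td}$ linear conditions. For butterfly products with fixed permutations, the polynomial becomes a trigonometric polynomial of degree at most $q$ in each of fewer than $td$ angles. Vanishing at all butterfly products thus imposes at most $(d!)^t(2q+1)^{td}\le(9td^2)^{td}$ conditions. For large $d$ there is a nonzero solution in both cases, and we let $p$ be its square.

(b) Index the coordinates by $\mathbb F_2^j\times\mathbb F_2^j$, and let $\mathbf x$ be the normalized indicator of the diagonal $\{(a,a)\}$. This subspace is self-dual and has $\sqrt d$ elements, so $\mathbf H\mathbf x=\mathbf x$. With probability $2^{-t\sqrt d}$, all signs on the diagonal are positive, and then $\mathbf Q\mathbf x=\mathbf x$.

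For $p(\mathbf Q)=\langle\mathbf Q\mathbf x,\mathbf x\rangle^{2t\sqrt d}$, we obtain $\mathbb E\,p(\mathbf Q)\ge2^{-t\sqrt d}$. On the other hand, $\mathbb E\,p(\mathbf O)\le(2t/\sqrt d)^{t\sqrt d}$. ∎

### C.2 Proof of Proposition 3.3

We list the changes to Appendices A and B. Squares become squared moduli throughout.

*Definitions.* Each position now has a type, $+$ or $-$. A unitary acts by itself on $+$ positions and by its conjugate on $-$ positions. Contractions and matchings involve only pairs of opposite types.

The *charge* of a value is its number of occurrences in $+$ positions minus its number of occurrences in $-$ positions. "Odd" now means "of nonzero charge", and $b(x)$ is the sum of the absolute charges. Since $n<d/2$, different charge vectors give different characters of the group of phase matrices. So again $P_0$ is the average over this group, and each $P_b$ preserves $T_I$. We maximize $\theta(n,b)$ over the choice of types. In (U2) we use $\mathbf U\circ\overline{\mathbf U}$.

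*Lemmas A.1–A.4.* Their proofs use only the following facts about odd values, all of which remain true.

- Some matching of equal entries leaves exactly $b(x)$ positions unmatched.
- There are at most $b(x)$ odd values, and a value that occurs but is not odd occurs at least twice.
- A value contributes at most $n_v$ to $\sum_lb(x|_{I_l})$. A value that occurs exactly twice, in different classes, contributes $2$.
- A value that is odd in some class is odd in a random union of classes with probability at least $1/2$.
- A value that is odd on $S$ and not odd outside $S$ is odd in $x$.

*Lemma B.2.* Since $d$ is even, a phase matrix has the same law as its product with an independent sign matrix. Absorb the phases into $\mathbf F$, and conjugate the row in the definition of $\mathbf z_i$. The proof is then unchanged, with $\mathbf W_i\circ\overline{\mathbf W}_j$ in (12).

*Summation.* Polynomials in the entries and their conjugates are combinations of matrix coefficients of these mixed tensor spaces. The projection $P_0$ vanishes unless the two types are equally frequent. So only one space $T_n$ contributes for each $n$, and Section A.5 applies. ∎

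## D Kernel approximation and regression

### D.1 Proof of Proposition 4.1

Apply Proposition 3.1 with parameters $\varepsilon/2$ and $2A+1$ to each block, and let $\mathcal G$ be the intersection of the $M$ events. It has probability at least $1-d^{-A}$, and the blocks remain independent given $\mathcal G$. Put $\ell=\lfloor d^{1-\varepsilon/2}\rfloor$.

By (2) and the Hahn–Banach theorem, there is a function $\varphi$ with $|\varphi-1|\le d^{-2A-1}$ such that, for a single block, the conditional mean of $p(\mathbf Q)$ equals $\mathbb E\,p(\mathbf O)\varphi(\mathbf O)$ whenever $\deg p\le\ell$. The product $\prod_i\varphi(\mathbf O_i)$ is within $d^{-A}$ of $1$. Hence (2) holds for polynomials of degree at most $\ell$ in all $M$ matrices jointly.

Expanding the cosines writes $\Psi(\hat k_{\mathbf Q})$ as a combination of exponentials $e^{\mathrm i\phi}$, with coefficients of total modulus at most $\|\Psi\|_1$. Each $\phi$ is a real linear function of $\mathbf Q_1,\dots,\mathbf Q_M$. On orthogonal matrices it satisfies

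$$
|\phi|\le\deg\Psi\cdot2\sqrt d\cdot2R\le4Rd^{1-\varepsilon}.
$$

For large $d$, the Taylor polynomial of $e^{\mathrm i\phi}$ of degree $\ell$ has error at most $|\phi|^{\ell+1}/(\ell+1)!\le e^{-\ell}$. So $\Psi(\hat k_{\mathbf Q})$ is uniformly within $e^{-\ell}\|\Psi\|_1$ of a polynomial of degree at most $\ell$. Apply the joint form of (2) to this polynomial, and use $3e^{-\ell}\le e^{-d^{1-\varepsilon}}$. ∎

### D.2 Proof of Proposition 4.2

By (1), the spectrum of $\hat{\mathbf K}/N$ lies in $[0,1]$. Also $\|\hat{\mathbf k}_{\mathbf x}\|\le\sqrt N$ and $\|\mathbf y\|\le\sqrt N$. In particular, $|\hat h(\mathbf x)|\le1/\lambda\le d$.

Let $q=\lceil d^{1/2-\varepsilon/3}\rceil$, let $\mathsf T_q$ be the Chebyshev polynomial of degree $q$, and define the polynomial

$$
g(s)=\frac1{s+\lambda}\Big(1-\frac{\mathsf T_q(1-2s)}{\mathsf T_q(1+2\lambda)}\Big).
$$

Since $\mathsf T_q(1+2\lambda)\ge\frac12e^{q\sqrt\lambda}$, we have

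$$
\Big|g(s)-\frac1{s+\lambda}\Big|\le\delta:=2d\,e^{-d^{\varepsilon/6}},\qquad 0\le s\le1 .
$$

The polynomial $g$ has degree $q-1$ and is bounded by $2d$ on $[0,1]$. Hence the absolute values of its coefficients sum to at most $dC^q$, for an absolute constant $C$.

Put $\tilde h=N^{-1}\hat{\mathbf k}_{\mathbf x}^\top g(\hat{\mathbf K}/N)\,\mathbf y$. Then $|\tilde h-\hat h(\mathbf x)|\le\delta$ for all orthogonal matrices. As a polynomial in the kernel values, $\tilde h$ has degree at most $q$ and satisfies $\|\tilde h\|_1\le dC^q$, whatever the value of $N$.

For large $d$, the polynomial $\Psi=(\tilde h-y)^2$ therefore has degree at most $d^{1/2-\varepsilon/4}$. It satisfies $\|\Psi\|_1\le e^{\sqrt d}$, and its values are at most $9d^2$. Apply Proposition 4.1 with parameters $\varepsilon/4$ and $A+3$. Removing the conditioning costs at most $9d^2\cdot d^{-A-3}$, and returning from $\tilde h$ to $\hat h$ costs $\mathcal O(d\delta)$. The total error is $\mathcal O(d^{-A-1})$, which is at most $d^{-A}$ for large $d$. ∎
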